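# Bandwidth Limits for Active Estimation of Small Time-Varying Multiplicative Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast multiplicative faults in a discrete-time linear system may vary and still be estimated. The system is a differential-algebraic equation with unknown disturbances that satisfies three rank conditions on the unit circle. Each fault may enter any number of coefficients, and its spectrum lies in a known closed, symmetric, proper subset of the circle containing zero. For small faults, and for disturbances and noise that are small relative to the input, we characterize when some input permits delayed estimation with an error proportional to the noise. No admissible sinusoidal fault may be invisible, and every subspace of faults over the field of rational functions must have fewer degrees of freedom per sample than it produces residual equations. When this holds, almost every periodic input of sufficiently long period works. When it fails, no bounded input does. For a common spectrum, the critical bandwidth is a rational number that can be computed from rational data in randomized polynomial time.

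## 1 Introduction

Many faults change the coefficients of a system, and many of these changes vary in time: friction depends on temperature, stiffness oscillates with a damaged gear, and actuator gains follow the supply voltage. For *additive* faults, the limits of estimation are classical. Arbitrary fault signals can be reconstructed only if the map from faults to disturbance-free residuals is left invertible, so there can be no more faults than residuals [1], [2]. *Multiplicative* faults are modulated by signals that the input can shape. Many constant faults can therefore share one residual, although many arbitrary fault signals cannot. This paper locates the boundary between these two situations.

Input design for diagnosis has mostly been studied as a problem of discriminating between models; see [3]. On the estimation side, van der Ploeg et al. [4] separate an additive and a multiplicative fault by regression on a single residual. Gleizer, Mohajerin Esfahani and Keviczky [5], whose model we adopt, treat several small multiplicative faults in a differential-algebraic equation (DAE) and optimize a periodic input for their estimator. Their formal guarantees concern constant faults. They also adapt the estimator to time-varying faults expanded in known basis functions, but do not determine how rich this expansion may be.

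The closest answer comes from channel identification. Kailath [6] and Bello [7] argued that a time-varying channel can be measured when its delay–Doppler support has area below one. This was proved in [8], [9], and extended to multiple inputs and outputs in [10] and to unknown supports in [11]. In these results the coefficients vary independently and no unknown input is present, so each output can be treated separately. Linear side constraints in a finite-dimensional channel model are studied in [12]. A physical fault, however, typically changes several coefficients at once and reaches the sensors through the plant dynamics. We are not aware of an earlier sharp bandwidth criterion for this situation.

Our contributions, under the assumptions of Section 2, are the following.

1. **Characterization of estimability.** We give a necessary and sufficient condition for some bounded input to permit stable estimation of small band-limited faults (Theorem 3.1). It consists of a visibility condition and one inequality for each subspace of faults defined by difference equations. Counting sensors does not give the right answer, and neither does testing only constant combinations of faults (Section 5).

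2. **Input design.** If any bounded input works, then so does almost every periodic input of sufficiently long period (Theorems 3.1 and 4.1). Feedback does not enlarge the set of estimable spectra.

3. **Estimation without linearization error.** A contraction recovers small faults, including those that multiply latent variables. Its error is proportional to the noise, up to a term that decays faster than any power of the estimation delay (Theorem 4.2).

4. **Critical bandwidth.** For $m$ faults with a common spectrum, the limit is a fraction with denominator at most $m$. For rational data it can be computed in randomized polynomial time (Theorem 3.2).

The necessity proof adapts Beurling's weak limits [13] and Landau's dimension counting [14]. The main new step is a sampling lemma (Lemma 7.2), which shows that a failure of generic inputs is caused by a fixed subspace. Its proof uses reduced polynomial bases [15]. It also borrows an idea from the theory of vector bundles, where a gap between degrees singles out a canonical subbundle [16]. We apply the lemma to windows of samples, in the spirit of folded Reed–Solomon codes [17].

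Section 2 formulates the problem. Section 3 states the bandwidth limits, and Section 4 gives the input and the estimator that attain them. Examples follow in Section 5 and conclusions in Section 6. The proofs are collected in Section 7.

**Mathematical notation.** Signals are indexed by $\mathbb Z$, and $q$ is the forward shift. We write $|\cdot|$ for the Euclidean norm and $\|f\|=\sup_t|f(t)|$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries Lebesgue measure normalized to total mass one, and $|\Omega|$ is the measure of $\Omega\subset\mathbb T$. For an index set $I$, $\mathbb C^I$ is the space of vectors that vanish outside $I$.

A property of finitely many complex variables is *generic* if it holds on a nonempty Zariski-open set. It then holds at almost every real point. An operator on bounded signals is *localized* if its kernel satisfies $|K(t,\tau)|\le\kappa(t-\tau)$, where $\kappa$ decays faster than any power. Convolutions with smooth symbols, multiplications by bounded signals, and sums and products of localized operators are localized.

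## 2 Preliminaries and problem formulation

### 2.1 System model

We consider the discrete-time model of [5],

$$
\Big(H(q)+\sum_{i=1}^m f_iH_i'(q)\Big)\xi+\Big(L(q)+\sum_{i=1}^m f_iL_i'(q)\Big)z+W(q)w=0. \tag{1}
$$

All matrices are real polynomials in $q$, and each fault $f_i$ is a scalar signal acting by pointwise multiplication. The latent signal $\xi=(x,d)$ contains internal variables and disturbances. The measured signal $z=(y,u)$ contains outputs and inputs, and $w$ is noise. Partition $H=[H_x\ \ H_d]$ and $L=[L_y\ \ L_u]$ accordingly. A *trajectory* is a tuple of bounded real signals satisfying (1).

**Assumption 2.1 (Rank conditions).** For every $\mu\in\mathbb C$ with $|\mu|=1$:

- (a) $[H_x(\mu)\ \ L_y(\mu)]$ is square and invertible;
- (b) $H(\mu)$ has full column rank;
- (c) $[H(\mu)\ \ W(\mu)]$ has full row rank.

For a state-space model, (a) excludes poles on the unit circle, and (c) then holds if each output has its own measurement noise. Condition (b) is the observability assumption of [5], required here only on the unit circle. The number of independent residuals is $r=\dim y-\dim d$, which we take to be positive.

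### 2.2 Fault signals and residual sensitivity

The *spectrum* of a bounded signal is the support of its distributional Fourier transform. Given closed sets $\Omega=(\Omega_1,\dots,\Omega_m)$, let $\mathcal B(\Omega)$ be the space of bounded $\mathbb C^m$-valued signals whose $i$-th component has spectrum in $\Omega_i$. The faults active at frequency $\omega$ are indexed by

$$
I(\omega)=\{i:\omega\in\Omega_i\}.
$$

**Assumption 2.2 (Fault spectra).** Each $\Omega_i$ is closed and symmetric, and $0\in\Omega_i\ne\mathbb T$.

Constant faults correspond to $\Omega_i=\{0\}$. A fault limited to a fraction $\beta_i$ of the Nyquist frequency has $\Omega_i=[-\pi\beta_i,\pi\beta_i]$, so that $|\Omega_i|=\beta_i$.

Let $N(q)$ be a minimal polynomial basis of the left null space of $H(q)$ [15], [18]. It has $r$ rows and full row rank at every complex point. Put $\Delta=\det[H_x\ \ L_y]$ and parametrize the input as $u=\Delta(q)v$. By Assumption 2.1(a), this is a linear bijection on bounded signals, and also on signals of any fixed period.

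The *healthy trajectory* $(\xi^\circ,z^\circ)$ is the one with $f=0$, $d=0$ and $w=0$. It satisfies

$$
(x^\circ,y^\circ)=-\operatorname{adj}[H_x\ \ L_y]\,L_uv .
$$

Hence there are polynomial matrices $E_i$ such that

$$
e_i:=H_i'\xi^\circ+L_i'z^\circ=E_i(q)v .
$$

To first order, the effect of the faults on the residual $-NLz$ is given by the *sensitivity operator*

$$
\mathcal A(v)f=N(q)\sum_{i=1}^m f_i\,E_i(q)v . \tag{2}
$$

Let $\ell=\max\{1,\deg N+\max_i\deg E_i\}$. Then $(\mathcal A(v)f)(t)$ is a fixed bilinear function of the samples of $v$ and $f$ on $[t,t+\ell]$. We also use (2) for complex signals.

### 2.3 Problem statement

**Definition 2.1 (Stable estimation).** A bounded input $u$ *permits stable estimation* on $\Omega$ if there are $\delta,C>0$ and numbers $\varepsilon_D\to0$ with the following property. For every time $t$ and delay $D$, there is a function $\hat f_D(t)$ of $z(t-D),\dots,z(t+D)$ such that

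$$
|\hat f_D(t)-f(t)|\le C\max_{|\tau-t|\le D}|w(\tau)|+\varepsilon_D \tag{3}
$$

for every trajectory with input $u$, $f\in\mathcal B(\Omega)$ and $\|f\|,\|d\|,\|w\|\le\delta$.

The estimator may be nonlinear and may depend on $u$, $t$ and $D$. No spectral or statistical restriction is placed on $d$ or $w$.

**Problem 2.1 (Bandwidth limits).** Determine the spectra $\Omega$ on which some input permits stable estimation.

**Problem 2.2 (Input and estimator design).** For these spectra, construct an input and an estimator satisfying (3).

**Remark 2.1 (Size of the disturbance).** Equation (1) is linear in $(\xi,z,w)$. Multiplying $u$ by $a>0$ therefore multiplies the admissible bounds on $d$ and $w$ by $a$, and divides $C$ by $a$. Some bound relative to the input is unavoidable. For example, if $y_1=(1+f)(u+d)$ and $y_2=d$, then $d=-u$ hides every fault.

## 3 Bandwidth limits for multiple multiplicative faults

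### 3.1 Load and rank of a fault subspace

Let $\mathcal C$ be the space of finitely supported $\mathbb C^m$-valued signals, and let $\mathcal C[n]$ consist of those supported in $[0,n-1]$. We identify $f\in\mathcal C$ with $\sum_tf(t)q^{-t}\in\mathbb C(q)^m$, so that the shift becomes multiplication by $q$.

A *fault subspace* is a $\mathbb C(q)$-linear subspace $V\subset\mathbb C(q)^m$. It describes faults tied by constant-coefficient difference equations, such as $f_1(t)+f_2(t+1)=0$. Write $V[n]=V\cap\mathcal C[n]$, and let $V_I$ consist of the elements of $V$ whose components outside $I$ vanish.

For a finite-dimensional complex subspace $X\subset\mathcal C$, put

$$
g(X)=\max_v\dim\mathcal A(v)X .
$$

Only finitely many samples of $v$ matter, and the maximum is attained generically.

**Definition 3.1 (Load and rank).** The *load* and the *residual rank* of a fault subspace are

$$
b(V)=\int_{\mathbb T}\dim_{\mathbb C(q)}V_{I(\omega)}\,d\omega,
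\qquad
\varrho(V)=\lim_{n\to\infty}\frac{g(V[n])}{n}.
$$

The load counts the degrees of freedom per sample of band-limited faults in $V$. The residual rank counts the equations per sample that an input can produce for faults in $V$. It does not depend on $\Omega$.

**Lemma 3.1 (Integrality).** *The limit $\varrho(V)$ exists and is an integer between $0$ and $\min\{r,\dim V\}$.*

*Proof:* See Section 7.1. ∎

### 3.2 Estimability

Consider the following two conditions.

**(C1) Visibility.** For every $\omega\in\mathbb T$ and every nonzero $c\in\mathbb C^{I(\omega)}$, the matrix

$$
N(e^{\mathrm j\omega}\lambda)\sum_ic_iE_i(\lambda)
$$

is a nonzero polynomial in $\lambda$.

**(C2) Load below rank.** Every nonzero fault subspace $V$ satisfies $b(V)<\varrho(V)$.

For $f(t)=c\mu^t$ we have $\mathcal A(v)f=\mu^tN(\mu q)\sum_ic_iE_i(q)v$. Thus (C1) says that no admissible sinusoidal fault is invisible under every input. At $\omega=0$ it plays the role of the rank condition in [5, Theorem 3.1].

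**Theorem 3.1 (Characterization of estimability).** *Under Assumptions 2.1 and 2.2, the following are equivalent:*

1. *Some bounded input permits stable estimation on $\Omega$.*
2. *For every sufficiently large $P$, almost every $P$-periodic input permits stable estimation on $\Omega$.*
3. *Conditions (C1) and (C2) hold.*

*Proof:* See Section 7.5. ∎

**Remark 3.1 (Feedback).** The necessity proof only compares the healthy trajectory with faulty trajectories that have exactly the same measured signal $z$. Any feedback law that generates the former is consistent with the latter. Hence (C1) and (C2) remain necessary for feedback laws with a bounded healthy trajectory.

**Corollary 3.1 (Total bandwidth).** *Suppose that Assumptions 2.1 and 2.2 and condition (C1) hold. Then $\sum_i|\Omega_i|<1$ is sufficient for some input to permit stable estimation, and $\sum_i|\Omega_i|<r$ is necessary. For $r=1$ the two conditions coincide.*

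*Proof:* See Section 7.5. ∎

### 3.3 The case of a common spectrum

If all $\Omega_i$ equal one set $\Omega_0$, then $b(V)=|\Omega_0|\dim V$. Condition (C2) becomes

$$
|\Omega_0|<\beta^\star:=\min_{V\ne0}\frac{\varrho(V)}{\dim V}. \tag{4}
$$

Once visibility holds, only the measure of the spectrum matters. By Lemma 3.1, $\beta^\star$ is a fraction with denominator at most $m$. The minimum ranges over subspaces of unbounded degree, but it can be recovered from the finite-window quantities

$$
\beta_s=\min_{0\ne X\subset\mathcal C[s]}\frac{g(X)}{\dim X}.
$$

**Theorem 3.2 (Computation of the critical bandwidth).** *For every $s\ge1$,*

$$
\beta^\star\le\beta_s\le\beta^\star+\frac{r\deg N}{s}. \tag{5}
$$

*If $N$ and the $E_i$ are given by dense lists of rational coefficients, then a randomized polynomial-time algorithm returns $\beta^\star$ exactly with probability at least $3/4$.*

*Proof:* See Section 7.6. ∎

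In particular, if $N$ is constant, it suffices to take $s=1$ and test subspaces of $\mathbb C^m$.

## 4 Input and estimator design

### 4.1 Input design

Let $\Omega_i^\epsilon$ be the closed $\epsilon$-neighborhood of $\Omega_i$. Choose smooth, real, even functions $\chi_i$ on $\mathbb T$ that vanish on $\Omega_i^{\epsilon/2}$ and are positive outside $\Omega_i^\epsilon$. The convolution $\mathcal X$ with symbol $\operatorname{diag}(\chi_i)$ annihilates $\mathcal B(\Omega)$. We use it to penalize out-of-band content in a least-squares fit.

**Theorem 4.1 (Generic periodic inputs).** *Suppose that Assumptions 2.1 and 2.2 and conditions (C1) and (C2) hold. There are $\epsilon>0$ and $P_0$ such that, for every $P\ge P_0$ and almost every real $P$-periodic input, the operator*

$$
\mathcal K=\big(\mathcal A(v)^*\mathcal A(v)+\mathcal X^2\big)^{-1}\mathcal A(v)^* \tag{6}
$$

*exists, is real and localized, and satisfies $\mathcal K\mathcal A(v)f=f$ for all $f\in\mathcal B(\Omega)$.*

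*Proof:* See Section 7.3. ∎

A suitable input is thus obtained by drawing one long period from any distribution with a density.

### 4.2 Fault estimation

Put $\tilde\xi=\xi-\xi^\circ$, $\tilde z=z-z^\circ$ and $p=(\tilde\xi,f)$. Equation (1) is equivalent to

$$
\mathcal Lp+L\tilde z+Q(p,\tilde z)+Ww=0, \tag{7}
$$

where

$$
\mathcal Lp=H\tilde\xi+\sum_if_ie_i,
\qquad
Q(p,\tilde z)=\sum_if_i(H_i'\tilde\xi+L_i'\tilde z).
$$

Let $H^\dagger$ be the convolution with symbol $(H^*H)^{-1}H^*$, and define

$$
\mathcal Rh=\Big(H^\dagger\big(h-\textstyle\sum_i(\mathcal KNh)_i\,e_i\big),\ \mathcal KNh\Big).
$$

Since $N\mathcal Lp=\mathcal A(v)f$, we have $\mathcal R\mathcal Lp=p$ whenever $f\in\mathcal B(\Omega)$.

Let $\tilde z_D$ equal $\tilde z$ on $[t-D,t+D]$ and zero elsewhere. The estimator iterates

$$
p^{k+1}=-\mathcal R\big(L\tilde z_D+Q(p^k,\tilde z_D)\big),\qquad p^0=0, \tag{8}
$$

and returns the fault component of the limit at time $t$.

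**Theorem 4.2 (Performance characterization).** *For every input provided by Theorem 4.1, there are $\delta,C>0$ such that (8) converges geometrically for all trajectories in Definition 2.1. The estimate satisfies (3), with $\varepsilon_D=O(D^{-k})$ for every $k$. With the full record and no noise, recovery is exact.*

*Proof:* See Section 7.4. ∎

## 5 Examples

In each example, every output has its own additive noise, which we omit from the equations. Assumption 2.1 and condition (C1) hold throughout.

### 5.1 Independent coefficients

Consider a finite-impulse-response system in which every tap has its own fault. The outputs decouple, and Corollary 3.1 applies to each of them. Stable estimation is possible exactly when, for each output, the bandwidths of its taps sum to less than one. This is a discrete-time form of the criterion in [6]–[10].

### 5.2 Shared coefficients

If $y_k=\sum_{i=1}^m(1+f_i)u_{ki}$ for $k=1,\dots,r$, with $r\le m$, then $g(X)=\min\{r,\dim X\}$ for $X\subset\mathbb C^m$. Hence $\beta^\star=r/m$, and every rational number in $(0,1]$ occurs as a critical bandwidth.

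Now consider the small-angle misalignment model $y=u+f\times u$ in $\mathbb R^3$. It has three faults and three residuals, and any $k$ faults affect at least $k$ outputs. Yet the cross product has generic ranks $1,2,2$ on subspaces of dimensions $1,2,3$. Thus $\beta^\star=2/3$.

### 5.3 A dynamic bottleneck

Let three gains act successively along a transport line and also on a static sensor:

$$
\begin{aligned}
qx_1&=(1+f_1)u_0, & qx_2&=(1+f_2)x_1,\\
y_1&=(1+f_3)x_2, & y_2&=\textstyle\sum_{i=1}^3(1+f_i)u_i .
\end{aligned}
$$

Here

$$
(\mathcal A(v)f)(t)=
\begin{bmatrix}
u_0(t)\big(f_1(t)+f_2(t+1)+f_3(t+2)\big)\\
\sum_{i=1}^3u_i(t)f_i(t)
\end{bmatrix}.
$$

Every line has residual rank one. So does the plane $V_0=\{f_1+qf_2+q^2f_3=0\}$, on which the first row vanishes. On any other plane, the functional $f_1+qf_2+q^2f_3$ is nonzero and is independent of some coordinate functional. A constant input then gives rank two. The whole space also has rank two.

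Therefore $\beta^\star=1/2$. Testing only subspaces spanned by constant vectors would give the incorrect value $2/3$.

For low-pass faults with different bandwidths, $b(V_0)$ is the sum of the two smallest bandwidths. The inequality $b(V_0)<1$ implies all the others in (C2), so it describes the entire estimable region. This region is not convex. It contains $(0.9,0.9,0)$ and its permutations, but not their average.

## 6 Conclusion

We have characterized the spectra of small multiplicative faults that can be stably estimated in a discrete-time DAE under Assumptions 2.1 and 2.2. The only obstructions are an invisible sinusoid and a fault subspace whose load reaches its residual rank. In their absence, a random periodic input and a contraction suffice.

The results are local in the fault size and allow a delay. They do not quantify how the noise gain $C$ and the radius $\delta$ deteriorate near the boundary of the estimable region. Optimizing these constants over the input is a natural next problem.

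## 7 Technical proofs

### 7.1 Proof of Lemma 3.1 and a finite-window inequality

For a finite-dimensional $X\subset\mathcal C$, define $X_I$ in the same way as $V_I$, and put

$$
b(X)=\int_{\mathbb T}\dim_{\mathbb C}X_{I(\omega)}\,d\omega .
$$

Both $b$ and $g$ are monotone and shift invariant. Passing to a subspace of codimension $c$ lowers each by at most $c$. Moreover,

$$
\begin{aligned}
b(X+Y)+b(X\cap Y)&\ge b(X)+b(Y),\\
g(X+Y)+g(X\cap Y)&\le g(X)+g(Y).
\end{aligned} \tag{9}
$$

The first inequality follows from $(X+Y)_I\supset X_I+Y_I$ and $(X\cap Y)_I=X_I\cap Y_I$. For the second, choose $v$ attaining all four maxima, and use $\mathcal A(v)(X\cap Y)\subset\mathcal A(v)X\cap\mathcal A(v)Y$.

*Proof of Lemma 3.1:* Let $k=\dim V$, and let $X\subset V\cap\mathcal C$ be any finite-dimensional space spanning $V$ over $\mathbb C(q)$. After a shift, $X\subset V[a+1]$ for some $a$. Put

$$
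X^{(n)}=X+q^{-1}X+\dots+q^{-(n-1)}X\subset V[n+a].
$$

The shifts of $k$ vectors that are independent over $\mathbb C(q)$ are linearly independent, so $\dim X^{(n)}\ge nk$. Projection onto some $k$ components is injective on $V$, so $\dim V[n+a]\le(n+a)k$.

Thus $\dim V[n]=nk+O(1)$, and $X^{(n)}$ has bounded codimension in $V[n+a]$. Applying the dimension formula to each $V_I$ gives $b(V[n])=nb(V)+O(1)$.

The sum of $X^{(n)}$ and $q^{-1}X^{(n)}$ is $X^{(n+1)}$, and their intersection contains $q^{-1}X^{(n-1)}$. By (9), the increments of $g(X^{(n)})$ are nonincreasing. They are nonnegative integers, so they are eventually constant. By bounded codimension, this constant equals $\varrho(V)$. We have obtained

$$
\begin{aligned}
\dim X^{(n)}&=n\dim V+O(1),\\
b(X^{(n)})&=nb(V)+O(1),\\
g(X^{(n)})&=n\varrho(V)+O(1),
\end{aligned} \tag{10}
$$

and the same formulas hold for $V[n]$.

Finally, $\varrho(V)\le k$ because $g\le\dim$. Also $\varrho(V)\le r$, because the signals in $\mathcal A(v)V[n]$ are supported in $[-\ell,n-1]$. ∎

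**Lemma 7.1 (Finite-window inequality).** *Let $\gamma\ge0$. If $\varrho(V)\ge b(V)+\gamma\dim V$ for every fault subspace $V$, then*

$$
g(X)\ge b(X)+\gamma\dim X
$$

*for every finite-dimensional $X\subset\mathcal C$.*

*Proof:* Put $\psi=b+\gamma\dim-g$. Suppose that the claim fails, and choose $X$ of least dimension with $\psi(X)>0$.

The support of $q^{-n}X$ extends further to the right than that of $X^{(n)}$. Their intersection therefore has smaller dimension than $X$, and $\psi\le0$ on it. By (9),

$$
\psi(X^{(n+1)})\ge\psi(X^{(n)})+\psi(X).
$$

Hence $\psi(X^{(n)})\ge n\psi(X)$. By (10), the $\mathbb C(q)$-span of $X$ violates the hypothesis. ∎

### 7.2 A sampling lemma

Fix positive integers $n$ and $\nu\le P$, and put $\zeta=e^{2\pi\mathrm j/P}$. Let $M$ be a matrix with $n$ columns whose entries are linear forms in $\nu$ vector arguments. For a $P$-periodic complex signal $v$ and a subspace $X\subset\mathbb C^n$, write

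$$
M_t(v)=M(v(t),\dots,v(t+\nu-1)),
\qquad
g_M(X)=\max_v\dim M_0(v)X .
$$

For $i=1,\dots,n$, let $S_i\subset\mathbb Z/P\mathbb Z$ be a disjoint union of intervals, with $J$ intervals in total. Put $I_k=\{i:k\in S_i\}$. Let $\mathcal S$ be the space of signals

$$
\phi(t)=\sum_{k=0}^{P-1}c_k\zeta^{kt},\qquad c_k\in\mathbb C^{I_k}.
$$

**Lemma 7.2 (Generic kernels lie in a fixed subspace).** *There is a subspace $X\subset\mathbb C^n$, independent of $v$, such that:*

*(a) for generic $P$-periodic $v$, every $\phi\in\mathcal S$ satisfying $M_t(v)\phi(t)=0$ for all $t$ takes its values in $X$;*

*(b) $\displaystyle P\,g_M(X)\le\sum_{k=0}^{P-1}\dim(X\cap\mathbb C^{I_k})+\nu J^2$.*

*Proof:* **Step 1: Polynomial representation.** Index the intervals by $\alpha$. Interval $\alpha$ is $\{k_\alpha,\dots,k_\alpha+a_\alpha\}$, and $\mathbf e_\alpha\in\mathbb C^n$ is the coordinate vector of the component to which it belongs. For $F\in\mathcal P:=\mathbb C[\lambda]^J$, define

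$$
(\sigma F)(t)=\sum_\alpha\zeta^{k_\alpha t}F_\alpha(\zeta^t)\,\mathbf e_\alpha,
\qquad
\operatorname{wdeg}F=\max_\alpha(\deg F_\alpha-a_\alpha).
$$

Let $\mathcal P_l=\{F:\operatorname{wdeg}F\le l\}$. Then $\sigma$ maps $\mathcal P_0$ bijectively onto $\mathcal S$. For every scalar polynomial $h$,

$$
\sigma(hF)(t)=h(\zeta^t)\,\sigma F(t).
$$

Consequently,

$$
\mathcal Z(v)=\{F\in\mathcal P:M_t(v)\,\sigma F(t)=0\text{ for all }t\}
$$

is a $\mathbb C[\lambda]$-module. Let $\mathbb F_l(v)$ be the span of $\mathcal Z(v)\cap\mathcal P_l$ over $\mathbb C(\lambda)$.

For each $l$, the dimension of $\mathbb F_l(v)$ has a generic value $d_l$. Indeed, on a nonempty Zariski-open set, Cramer's rule gives a basis of $\mathcal Z(v)\cap\mathcal P_l$ that is rational in $v$. The rank of this basis over $\mathbb C(\lambda)$ is generically constant.

Since

$$
0\le d_0\le d_\nu\le\dots\le d_{(J+1)\nu}\le J,
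$$

there is $l$ with $0\le l\le J\nu$ and $d_l=d_{l+\nu}$. Fix this $l$. On a nonempty Zariski-open set $\mathcal O$, the spaces $\mathbb F_l(v)$ and $\mathbb F_{l+\nu}(v)$ coincide.

**Step 2: The span does not depend on the input.** Suppose that $v,v'\in\mathcal O$ differ in one sample per period. Then $M_t(v)=M_t(v')$ except at $\nu$ or fewer residues $t$. Let $h$ be the product of $\lambda-\zeta^t$ over these residues.

Multiplication by $h$ maps $\mathcal Z(v)\cap\mathcal P_l$ into $\mathcal Z(v')\cap\mathcal P_{l+\nu}$. Hence

$$
\mathbb F_l(v)\subset\mathbb F_{l+\nu}(v')=\mathbb F_l(v'),
$$

and equality follows by symmetry.

Now let $v,v'\in\mathcal O$ be arbitrary. Replace the samples of each, one at a time, by those of a third signal $v''$. Requiring any one intermediate signal to lie in $\mathcal O$ is a Zariski-open condition on $v''$. It is nonempty, because either $v''=v$ or $v''=v'$ satisfies it. Some $v''$ therefore satisfies all these conditions.

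It follows that $\mathbb F:=\mathbb F_l(v)$ is the same for all $v\in\mathcal O$.

**Step 3: The values do not depend on time.** Define $(TF)_\alpha(\lambda)=\zeta^{k_\alpha}F_\alpha(\zeta\lambda)$. This bijection preserves weighted degrees, carries $\mathbb C(\lambda)$-spans to $\mathbb C(\lambda)$-spans, and satisfies $\sigma TF=q\sigma F$. Thus $T\mathcal Z(v)=\mathcal Z(qv)$. Choosing $v$ with both $v$ and $qv$ in $\mathcal O$ gives $T\mathbb F=\mathbb F$.

The module $\Lambda=\mathbb F\cap\mathcal P$ therefore satisfies $T\Lambda=\Lambda$, and

$$
X=\{\sigma F(t):F\in\Lambda\}
$$

does not depend on $t$. Since $\mathcal Z(v)\cap\mathcal P_0\subset\Lambda$ for $v\in\mathcal O$, this proves (a).

**Step 4: Counting equations.** Choose $v\in\mathcal O$ with $\dim M_t(v)X=g_M(X)$ for every $t$. Consider the linear map

$$
\Lambda\longrightarrow\bigoplus_{t=0}^{P-1}M_t(v)X,
\qquad
F\longmapsto\big(M_t(v)\,\sigma F(t)\big)_t . \tag{11}
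$$

It is onto: every element of $X$ is a value at each given time, and multiplication by a Lagrange polynomial removes the values at the other times. We claim that (11) remains onto when restricted to $\Lambda\cap\mathcal P_l$.

For $F\ne0$, define its *leading vector* in $\mathbb C^J$ by taking the coefficient of $\lambda^{a_\alpha+\operatorname{wdeg}F}$ in each $F_\alpha$. Polynomial vectors with independent leading vectors are independent over $\mathbb C(\lambda)$, because the terms of highest weighted degree in a polynomial combination cannot cancel.

Among the bases of $\mathbb F$ contained in $\mathcal Z(v)\cap\mathcal P_l$, choose one, $(F^i)$, with the least sum of weighted degrees. Its leading vectors are independent. Otherwise, take a linear relation among them with coefficients $c_i$, and let $F^{i_0}$ have the largest weighted degree among the vectors involved. Replacing it by

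$$
\sum_{i:\,c_i\ne0}c_i\lambda^{\operatorname{wdeg}F^{i_0}-\operatorname{wdeg}F^i}F^i
$$

would lower the sum.

The leading vector of every nonzero $F\in\Lambda$ lies in the span of those of the $F^i$, since otherwise $F\notin\mathbb F$. If $\operatorname{wdeg}F>l$, we can therefore lower its weighted degree by subtracting a polynomial combination of the $F^i$. This combination lies in $\Lambda\cap\mathcal Z(v)$, so the image under (11) is unchanged. Repeating the operation proves the claim.

Since $\mathcal P_0$ has codimension $lJ$ in $\mathcal P_l$, we obtain

$$
P\,g_M(X)\le\dim(\Lambda\cap\mathcal P_l)\le\dim(\Lambda\cap\mathcal P_0)+\nu J^2 .
$$

Finally, $\sigma$ embeds $\Lambda\cap\mathcal P_0$ into the space of $X$-valued signals in $\mathcal S$. That space has dimension $\sum_k\dim(X\cap\mathbb C^{I_k})$, which proves (b). ∎

### 7.3 Proof of Theorem 4.1

Collecting the coefficients of the input samples in (2), write

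$$
(\mathcal A(v)f)(t)=\sum_{a=0}^{\ell}\sum_kv_k(t+a)\,(\Gamma_{ak}(q)f)(t). \tag{12}
$$

Stack the polynomial matrices $\Gamma_{ak}$ into $\Gamma$. Condition (C1) says that $\Gamma(e^{\mathrm j\omega})$ is injective on $\mathbb C^{I(\omega)}$ for every $\omega$.

**Step 1: Enlarging the spectra.** Let $I^\epsilon$ and $b^\epsilon$ refer to $\Omega^\epsilon$. Condition (C1) persists for small $\epsilon$. Otherwise, a limit of offending frequencies and unit vectors would violate it on the closed sets $\Omega_i$. Also,

$$
0\le b^\epsilon(V)-b(V)\le\sum_i|\Omega_i^\epsilon\setminus\Omega_i|\longrightarrow0
\qquad(\epsilon\to0).
$$

The integers $\varrho(V)$ and $\dim V_I$ take only finitely many values, so (C2) has a uniform margin. Fix $\epsilon,\gamma>0$ such that (C1) holds on $\Omega^\epsilon$, no $\Omega_i^\epsilon$ is the whole circle, and $\varrho(V)\ge b^\epsilon(V)+\gamma\dim V$ for all $V$. Lemma 7.1 gives

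$$
g(X)\ge b^\epsilon(X)+\gamma\dim X \tag{13}
$$

for all finite-dimensional $X\subset\mathcal C$. Each $\Omega_i^\epsilon$ is a finite union of arcs. Let $J_0$ be the total number of arcs.

Call $f$ a *Floquet signal* if $e^{-\mathrm j\theta t}f(t)$ is $P$-periodic for some $\theta\in[0,2\pi/P)$. We will show that, for generic $v$, no nonzero Floquet signal in $\mathcal B(\Omega^\epsilon)$ is annihilated by $\mathcal A(v)$. The exceptional set of inputs will not depend on $\theta$.

**Step 2: Reduction to finitely many frequencies.** Fix an integer $s>\max\{\ell,(2r\ell+1)/\gamma\}$, and identify $\mathbb C^{sm}$ with $\mathcal C[s]$. Let $M_t(v)$ map $(f(t),\dots,f(t+s-1))$ to the samples of $\mathcal A(v)f$ on $[t,t+s-1-\ell]$. It depends on $\nu=s$ consecutive samples of $v$.

For a signal in $\mathcal C[s]$, the matrix $M_0(v)$ omits at most $2\ell$ nonzero residual samples. Therefore

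$$
g(X)\le g_M(X)+2r\ell,\qquad X\subset\mathcal C[s]. \tag{14}
$$

Let $S_i$ consist of the $k$ for which the cell $[2\pi k/P,2\pi(k+1)/P)$ meets $\Omega_i^\epsilon$. Assign this set to each of the $s$ window coordinates of $f_i$. There are $J\le sJ_0$ intervals in total.

If $f\in\mathcal B(\Omega^\epsilon)$ is a Floquet signal with $\mathcal A(v)f=0$, then

$$
\phi(t)=e^{-\mathrm j\theta t}(f(t),\dots,f(t+s-1))
$$

belongs to $\mathcal S$ and satisfies $M_t(v)\phi(t)=0$. Neither $\mathcal S$ nor $M$ depends on $\theta$. Lemma 7.2 thus supplies one space $X$ that contains every window of every such $f$, for generic $v$.

At most $2J_0$ cells contain an endpoint of an arc, and $I^\epsilon$ is constant on each of the others. Part (b) of the lemma gives

$$
g_M(X)\le b^\epsilon(X)+\frac{2J_0sm+s^3J_0^2}{P}\le b^\epsilon(X)+1
$$

for all large $P$. Together with (13) and (14), this yields $\gamma\dim X\le2r\ell+1$. Hence $\dim X<s$.

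For each $i$, the projection of $X$ onto the $s$ coordinates of $f_i$ is therefore a proper subspace. So there is a nonzero polynomial $h_i$ of degree less than $s$, depending only on $X$, such that $h_i(q)f_i=0$.

All the Floquet signals under consideration consequently lie in the space $Y$ of signals whose $i$-th component is a combination of

$$
e^{\mathrm j\omega t},\qquad\omega\in\Omega_i^\epsilon,\quad h_i(e^{\mathrm j\omega})=0 .
$$

This space is independent of $v$ and $\theta$. Its dimension and its number of frequencies are both less than $sm$.

**Step 3: Removing the remaining frequencies.** Let $0\ne f\in Y$. By (C1), $\Gamma(q)f$ is a nonzero combination of fewer than $sm$ exponentials. By the Vandermonde determinant, it cannot vanish at $sm$ consecutive times. By (12), on any block of $sm+\ell$ times we can thus choose $v$ so that $\mathcal A(v)f$ is nonzero at one of the first $sm$ times.

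Take $P\ge sm(sm+\ell)$, so that one period contains $sm$ disjoint blocks. Choose $v$ block by block. At each stage, take a nonzero element of $Y$ whose residual vanishes at the first $sm$ times of every earlier block, if there is one, and detect it on the next block. Each stage lowers the dimension of the undetected subspace.

The resulting periodic $v$ makes $\mathcal A(v)$ injective on $Y$. Injectivity is certified by a nonzero minor, so it holds generically. Combined with Step 2, this proves the assertion about Floquet signals for generic $v$, and hence for almost every real $P$-periodic $u$.

**Step 4: The inverse.** Group the samples into blocks of length $P$. The operators $\mathcal A(v)$ and $\mathcal X$ become convolutions with smooth matrix symbols. At each frequency, these symbols describe the action on the Floquet signals with the corresponding multiplier.

A null vector of the symbol of $\mathcal A(v)^*\mathcal A(v)+\mathcal X^2$ is therefore a Floquet signal annihilated by both $\mathcal A(v)$ and $\mathcal X$. The second property places it in $\mathcal B(\Omega^\epsilon)$, so it is zero.

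The symbol is thus invertible everywhere. Its inverse is smooth and defines a localized operator. All the operators involved are real. Finally, $\mathcal Xf=0$ for $f\in\mathcal B(\Omega)$, which gives $\mathcal K\mathcal A(v)f=f$. ∎

### 7.4 Proof of Theorem 4.2

Apply the inverse of $[H_x\ \ L_y]$ to (7). If $\|f\|,\|d\|,\|w\|\le\delta$ and $\delta$ is small, the terms containing both $f$ and $(x-x^\circ,y-y^\circ)$ can be absorbed into the left-hand side. Hence

$$
\|p\|,\ \|\tilde z\|\le c\delta
$$

for a constant $c$. Applying $\mathcal R$ to (7) gives

$$
p=-\mathcal R\big(L\tilde z+Q(p,\tilde z)+Ww\big). \tag{15}
$$

The operator $\mathcal R$ is localized, and $Q$ is quadratic with finite memory. There is therefore a rapidly decaying sequence $\kappa\ge0$ with the following properties. Pointwise in time,

$$
|\mathcal RLh|\le\kappa*|h|,\qquad|\mathcal RWw|\le\kappa*|w|.
$$

Moreover, for every $\rho>0$ and all arguments of norm at most $\rho$,

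$$
\big|\mathcal R\big(Q(p_1,z_1)-Q(p_2,z_2)\big)\big|
\le\rho\,\kappa*\big(|p_1-p_2|+|z_1-z_2|\big).
$$

Choose $\rho\le1$ with $\rho\|\kappa\|_1\le1/2$. Then choose $\delta$ with $c\delta\le\rho$ and $c\delta\|\kappa\|_1\le\rho/2$. Since $Q(0,\cdot)=0$, the map in (8) sends the ball of radius $\rho$ into itself. It is a contraction there with factor at most $1/2$. Let $\hat p$ be its fixed point.

Subtracting (15) yields

$$
|\hat p-p|\le\rho\,\kappa*|\hat p-p|+\kappa*\big(2|\tilde z-\tilde z_D|+|w|\big).
$$

Iteration gives

$$
|\hat p-p|\le\kappa'*\big(2|\tilde z-\tilde z_D|+|w|\big),
\qquad
\kappa'=\sum_{n\ge1}\rho^{n-1}\kappa^{*n}.
$$

For $k\ge1$, the $k$-th absolute moment of $\kappa^{*n}$ is at most $n^k\|\kappa\|_1^{n-1}$ times that of $\kappa$. Hence all moments of $\kappa'$ are finite. Evaluating at time $t$ proves (3) with

$$
C=\|\kappa'\|_1,\qquad\varepsilon_D=(2c+1)\delta\sum_{|a|>D}\kappa'(a).
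$$

The last quantity is $O(D^{-k})$ for every $k$. If $\tilde z_D=\tilde z$ and $w=0$, then $\hat p=p$. ∎

### 7.5 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1:* Theorems 4.1 and 4.2 show that statement 3 implies statement 2, which implies statement 1. Assume now that a bounded input $u=\Delta(q)v$ permits stable estimation.

Let $\mathcal H$ be the closure of the shifts of $v$ under pointwise convergence. It is compact, metrizable and shift invariant. We will use that bounded pointwise convergence implies distributional convergence of Fourier transforms, and so preserves any closed spectral constraint.

**Step 1: $\mathcal A(v^*)$ is injective on $\mathcal B(\Omega)$ for every $v^*\in\mathcal H$.** Suppose that $\mathcal A(v^*)f^*=0$ with $0\ne f^*\in\mathcal B(\Omega)$. Since the spectra are symmetric, we may take $f^*$ real. After shifting both signals and scaling, $|f^*(0)|=1$. Choose $t_n$ with $q^{t_n}v\to v^*$. For small $\eta>0$, put

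$$
f=\eta\,q^{-t_n}f^*,\qquad h_0=\sum_if_ie_i .
$$

We construct a trajectory with this fault and with $z=z^\circ$. On the unit circle, $\ker N=\operatorname{im}H$. Hence

$$
\mathrm{Id}-HH^\dagger=SN,
\qquad
S=(\mathrm{Id}-HH^\dagger)N^*(NN^*)^{-1}.
$$

By Assumption 2.1(c), there are real localized convolutions $U_1,U_2$ with $HU_1+WU_2=\mathrm{Id}$. Set

$$
\tilde z=0,\qquad\tilde\xi=U_1h-H^\dagger h_0,\qquad w=U_2h .
$$

Equation (7) becomes

$$
h+S\mathcal A(v)f+\sum_if_iH_i'(U_1h-H^\dagger h_0)=0 .
$$

For small $\eta$, a Neumann series gives a solution with $\|h\|=O(\eta)$, uniformly in $n$. The trajectory is then admissible in Definition 2.1, and

$$
w=-U_2S\mathcal A(v)f+O(\eta^2).
$$

The signals $q^{t_n}\mathcal A(v)f$ are uniformly bounded and tend pointwise to $\eta\mathcal A(v^*)f^*=0$. Thus, for fixed $D$,

$$
\limsup_{n\to\infty}\max_{|\tau-t_n|\le D}|w(\tau)|\le c_1\eta^2,
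$$

where $c_1$ is independent of $D$ and $\eta$.

The estimator returns the same value for this trajectory and for the healthy one. Applying (3) to both at time $t_n$ and letting $n\to\infty$ gives

$$
\eta\le Cc_1\eta^2+2\varepsilon_D .
$$

Letting $D\to\infty$ gives a contradiction for small $\eta$. This proves Step 1, and (C1) follows by considering sinusoidal faults.

**Step 2: The same holds on $\mathcal B(\Omega^\epsilon)$ for some $\epsilon>0$.** Otherwise, there are $v^n\in\mathcal H$ and $f^n\in\mathcal B(\Omega^{1/n})$ with $\mathcal A(v^n)f^n=0$ and $\|f^n\|=1$. Shift each pair so that $|f^n(0)|\ge1/2$. A pointwise convergent subsequence contradicts Step 1.

**Step 3: $b^\epsilon(V)\le\varrho(V)$ for every $V$.** Suppose that $b^\epsilon(V)>\varrho(V)$. Let the columns of a polynomial matrix $B(q)$ of degree $a$ form a basis of $V$. For all but finitely many $\mu$, every row submatrix of $B(\mu)$ has its normal rank. For these $\mu$ and all $I$,

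$$
\dim(\operatorname{im}B(\mu)\cap\mathbb C^I)=\dim V_I .
$$

Let $Z_n$ be the space of $n$-periodic signals whose Fourier coefficient at each $\omega\in2\pi\mathbb Z/n$ lies in $\operatorname{im}B(e^{\mathrm j\omega})\cap\mathbb C^{I^\epsilon(\omega)}$. Then $Z_n\subset\mathcal B(\Omega^\epsilon)$. Since $I^\epsilon$ is piecewise constant,

$$
\dim Z_n=nb^\epsilon(V)+O(1).
$$

Every $f\in Z_n$ equals $B(q)h$ for some periodic $h$. By truncating $h$, we see that $f$ agrees on $[0,n+\ell-1]$ with an element of $q^aV[n+\ell+2a]$. By (10), the requirement that $\mathcal A(v)f$ vanish on $[0,n-1]$ imposes at most $n\varrho(V)+O(1)$ independent conditions on $Z_n$.

Require also that $f(t)=0$ for $|t|\le\sqrt n$. This adds $O(\sqrt n)$ conditions, so a nonzero solution $f^n$ exists for large $n$. Normalize it to have norm one. By periodicity, its maximum is attained at some $t_n\in(\sqrt n,n-\sqrt n)$.

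Along a subsequence, $q^{t_n}v\to v^*\in\mathcal H$ and $q^{t_n}f^n\to f^*\in\mathcal B(\Omega^\epsilon)$. Then $|f^*(0)|=1$ and $\mathcal A(v^*)f^*=0$, contradicting Step 2.

**Step 4: Strict inequality.** Let $V\ne0$, and let $K$ be the intersection of the $\Omega_i$ over those components that do not vanish identically on $V$. Then $\dim V_{I(\omega)}=\dim V$ exactly when $\omega\in K$.

By Assumption 2.2, $K$ is closed, nonempty and different from $\mathbb T$. Hence $K^\epsilon\setminus K$ has positive measure. On this set,

$$
\dim V_{I(\omega)}<\dim V=\dim V_{I^\epsilon(\omega)} .
$$

Thus $b(V)<b^\epsilon(V)\le\varrho(V)$, which is (C2). ∎

*Proof of Corollary 3.1:* The whole space has load $\sum_i|\Omega_i|$ and residual rank at most $r$. This gives necessity.

Every subspace has load at most $\sum_i|\Omega_i|$, so sufficiency follows if $\varrho(V)\ge1$ for all $V\ne0$. Choose a polynomial vector $f\in V$ that does not vanish at $q=1$. By (C1), $\Gamma(1)$ is injective, so $\Gamma(q)f\ne0$. By (12), some input gives $\mathcal A(v)f\ne0$.

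Sufficiently separated shifts of $f$ can be excited independently, and their residuals have disjoint supports. Therefore $g(V[n])$ grows at least linearly. Lemma 3.1 gives $\varrho(V)\ge1$. ∎

### 7.6 Proof of Theorem 3.2

**Proof of (5).** Lemma 7.1, with all spectra equal to $\{0\}$ and $\gamma=\beta^\star$, gives $\beta_s\ge\beta^\star$.

Let $V$ attain the minimum in (4). Let $X_l$ consist of the restrictions of the elements of $V[(l+1)s]$ to the block $[ls,(l+1)s-1]$, extended by zero. Then

$$
\dim X_l=\dim V[(l+1)s]-\dim V[ls].
$$

On this block, the residual of an element of $V[(l+1)s]$ equals the residual of its restriction. In particular, the residuals of $V[ls]$ vanish there. The residuals of $X_l$ have at most $r\deg N$ scalar entries outside the block. Taking $v$ generic, we obtain

$$
g(V[(l+1)s])-g(V[ls])\ge g(X_l)-r\deg N\ge\beta_s\dim X_l-r\deg N .
$$

Sum over $0\le l<n$, divide by $ns$ and let $n\to\infty$. By (10),

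$$
\varrho(V)\ge\beta_s\dim V-\frac{r\deg N}{s},
$$

which proves the upper bound.

**The algorithm.** Put $s=8m^2r\ell$ and $n=sm$. Let $P$ be the least power of two with $P\ge8m^2n^2$, and put $\zeta=e^{2\pi\mathrm j/P}$. Let $M(\bar v)$ be the matrix of $\mathcal A(v)$ on $\mathcal C[s]$, where $\bar v$ collects the finitely many relevant input samples. Thus $g_M=g$ on subspaces of $\mathcal C[s]$.

For independent generic $\bar v_0,\dots,\bar v_{P-1}$, consider the linear system

$$
M(\bar v_t)F(\zeta^t)=0\quad(0\le t<P),
\qquad F\in\mathbb C[\lambda]^n,\quad\deg F<a. \tag{16}
$$

Let $a^\star$ be the least $a\in\{1,\dots,P\}$ for which it has a nonzero solution. Put $a^\star=P+1$ if there is none.

If $X$ attains $\beta_s$, then restricting the coefficients of $F$ to $X$ leaves $a\dim X$ unknowns and at most $Pg(X)$ equations. Hence $a^\star\le P\beta_s+1$.

Conversely, if $a^\star\le P$, apply Lemma 7.2 with $\nu=1$, $J=n$ and $S_i=\{0,\dots,a^\star-1\}$. By part (a), the resulting space $X$ is nonzero. Part (b) gives

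$$
Pg(X)\le a^\star\dim X+n^2,
$$

so $P\beta_s\le a^\star+n^2$. This also holds if $a^\star=P+1$, because $\beta_s\le1$.

Together with (5), these bounds give

$$
\Big|\frac{a^\star}{P}-\beta^\star\Big|\le\frac{n^2}{P}+\frac{r\ell}{s}\le\frac1{4m^2}.
$$

Distinct fractions with denominators at most $m$ differ by at least $1/m^2$. Thus $\beta^\star$ is the fraction of this kind nearest to $a^\star/P$.

It remains to compute the generic ranks of the $P$ systems (16). Each is certified by a minor of degree at most $nP$ in the entries of the $\bar v_t$. Draw these entries independently and uniformly from $\{1,\dots,4nP^2\}$. A nonzero polynomial of degree $k$ vanishes at such a point with probability at most $k/(4nP^2)$ [19]. All the generic ranks are therefore attained with probability at least $3/4$.

Finally, $\mathbb Q(\zeta)\cong\mathbb Q[\lambda]/(\lambda^{P/2}+1)$. Replacing $\zeta$ by its companion matrix, which is a signed permutation matrix, turns each system into a rational one and multiplies its rank by $P/2$. These matrices have polynomial size and bit length, so their ranks can be computed in polynomial time. ∎
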